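\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mis}{\mathrm{mistakes}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A dichotomy for online nearest neighbor classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly when the 1-nearest neighbor rule learns a concept against all dominated adversaries, in any separable metric space. Under a geometric condition, the absence of hubs, the mistake rate vanishes almost surely against every adaptive dominated adversary. Without it, an oblivious one pushes the mistake rate to one along a subsequence. The condition holds for every measurable concept and every base measure on $\mathbb{R}^d$. With random tie-breaking, the complete separable spaces where it always holds are exactly those of sigma-finite Nagata dimension.
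\end{abstract}

\section{Introduction}
Let $(\X,\rho)$ be a separable metric space with a finite Borel measure $\nu$, normalized so that $\nu(\X)=1$. A \emph{concept} is a Borel map $c:\X\to\Y$ into a countable set of labels. In \emph{smoothed online classification}, each round $t=1,2,\ldots$ has three steps:
\begin{itemize}
\item[-] an adversary, who knows $c$ and the history, picks a distribution $\mu_t$, and $x_t\sim\mu_t$ is drawn;
\item[-] the learner sees $x_t$ and guesses its label;
\item[-] the true label $c(x_t)$ is disclosed.
\end{itemize}
The \emph{nearest neighbor rule} \citep{fix} guesses $c(x_{\NN_t})$, where $\NN_t$ is an index $\tau<t$ minimizing $\rho(x_t,x_\tau)$. Let $\mis_T$ be its number of wrong guesses in $T$ rounds, counting the first guess as wrong. If $\mis_T=o(T)$, then the rule has sublinear regret for every bounded non-negative loss that vanishes on correct guesses.

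Following \citet{ds23}, the adversary is \emph{$\nu$-dominated} if every distribution it can pick satisfies
\[\mu_t(A)\le\epsilon\big(\nu(A)\big)\qquad\text{for all Borel }A\subset\X,\]
for some non-decreasing \emph{smoothness rate} $\epsilon:[0,\infty)\to[0,1]$ with $\epsilon(\delta)\to0$ as $\delta\to0$. It is \emph{$\sigma$-smooth} if $\epsilon(\delta)\le\delta/\sigma$, and \emph{oblivious} if the sequence $(\mu_t)_t$ is fixed in advance.

Two conditions are known to make the mistake rate vanish against all dominated adversaries. \citet{ds23} restrict the concept: its boundary, the set of points at distance zero from points with other labels, must be \emph{essentially countable}, meaning the union of a countable set and a null set. \citet{ds24} allow all measurable concepts but restrict the space to be \emph{upper doubling}: for some $C,d>0$, every ball is covered by $2^d$ balls of half its radius, and every ball of radius $r$ has mass at most $Cr^d$. On the Euclidean cube this forces $\nu$ to have a bounded density. So neither result applies to a general concept on the square when $\nu$ is, for instance, a mixture of area and length along a segment.

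\begin{quote}
\textbf{Question.} For precisely which $(\X,\rho,\nu,c)$ does the nearest neighbor rule have a vanishing mistake rate against every $\nu$-dominated adversary?
\end{quote}

\subsection{A negative result: planted neighbors}
One might hope that success on i.i.d.\ draws from $\nu$ is enough, or at least that the Lebesgue density theorem for $\nu$ is. Neither suffices.

\begin{example}[Failing to learn on a tree]\label{ex:tree}
Take a rooted tree whose nodes at depth $k\ge0$ each have $k+2$ children, joined to them by edges of length $3\cdot4^{-k-1}$. Let $\X$ be the compact space of its nodes and ends, with the path metric. Let $\nu$ spread mass $1/2$ uniformly over the ends and mass $2^{-k-2}$ uniformly over the nodes at depth $k$.

The Lebesgue density theorem holds for $\nu$, and on i.i.d.\ draws from $\nu$ the error probability of nearest neighbor with random tie-breaking tends to zero for every concept. Yet when $c$ is the indicator of the set of nodes, some $\nu$-dominated adversary achieves $\limsup_T\mis_T/T=1$ almost surely.
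\end{example}

Appendix~\ref{app:tree} verifies these claims. The adversary plants all $(k+1)!$ nodes of depth $k$ in the learner's memory and then draws random ends. An end is closer to its planted ancestor than to any other end, except those that share its ancestor at depth $k+1$. So the learner keeps erring for about $(k+2)!$ rounds. Planting takes a vanishing fraction of that time, which a dominated adversary can afford. We shall see that this is the only way in which the rule can fail.

\subsection{Hubs and scattered sets}
We treat two conventions for distance ties together. With \emph{arbitrary ties}, as in \citet{ds23,ds24}, any minimizing index may be chosen. With \emph{random ties}, $\NN_t$ is uniform among the minimizing indices, given $x_t$ and the past.

Let $H$ be a finite list of points, possibly with repetitions, which we call \emph{hubs}. Put
\[m_H(x):=\min\{\rho(x,h):h\in H,\ c(h)\ne c(x)\}\in(0,\infty],\]
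and let $b_H(x)$ be the number of entries of $H$ that attain this minimum. If no entry qualifies, then $m_H(x)=\infty$ and $b_H(x)=0$. The following weight measures how well a point $z$ in memory protects $x$ from being misled by the hubs:
\[k_H(x,z):=\begin{cases}1&\text{if }\rho(x,z)<m_H(x),\\ 1/b_H(x)&\text{if }\rho(x,z)=m_H(x)\text{ and ties are random},\\0&\text{otherwise.}\end{cases}\]

\begin{definition}[Scattered set]
A Borel set $A$ is \emph{$\theta$-scattered} by $H$ if $\int_Ak_H(x,z)\,d\nu(z)\le\theta$ for every $x\in A$.
\end{definition}

Write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls. With arbitrary ties, the definition simply asks that $\nu\big(A\cap B(x,m_H(x))\big)\le\theta$ on $A$. In other words, about $1/\theta$ samples from $A$ are needed to override the hubs. Trouble arises when this is much more than the number of hubs.

\begin{definition}[Hub-free concept]
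For $\gamma>0$, let
\[\Lambda(\gamma):=\inf_{Z:\,\nu(Z)=0}\ \sup_{n\ge1}\ \sup\big\{\nu(A):A\text{ is $(\gamma/n)$-scattered by a list of at most $n$ points of }\X\setminus Z\big\}.\]
The concept $c$ is \emph{hub-free} if $\Lambda(\gamma)\to0$ as $\gamma\to0$.
\end{definition}

\subsection{Main results}
\begin{theorem}[Dichotomy for nearest neighbor]\label{thm:main}
Let $(\X,\rho)$ be a separable metric space, $\nu$ a Borel probability measure, and $c$ a concept. Fix either convention for ties.
\begin{enumerate}
\item[(a)] If $c$ is hub-free, then against every $\nu$-dominated adversary,
\[\lim_{T\to\infty}\frac{\mis_T}{T}=0\quad\text{a.s.}\]
Moreover, for each $\alpha>0$ and smoothness rate $\epsilon$, there are $\kappa,T_0>0$ such that $\Pr(\mis_T>\alpha T)\le3e^{-\kappa T}$ for all $T\ge T_0$ and all adversaries with that rate.
\item[(b)] If $c$ is not hub-free, then against some oblivious $\nu$-dominated adversary,
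\[\limsup_{T\to\infty}\frac{\mis_T}{T}=1\quad\text{a.s.}\]
\end{enumerate}
With arbitrary ties, (a) holds for every tie-breaking rule, and (b) holds for every rule that avoids a certain fixed label whenever it can.
\end{theorem}

The condition is easy to verify in the standard settings. One of them uses the following notion of \citet{preiss}. A set $Q\subset\X$ has \emph{finite Nagata dimension in $\X$} if there are $N<\infty$ and $s>0$ with this property: every finite family of closed balls with centers in $Q$ and radii below $s$ has a subfamily that covers all the centers and covers no point of $\X$ more than $N$ times. The space has \emph{sigma-finite Nagata dimension} if it is a countable union of such sets. These sets may be taken closed \citep[Section 3]{pestov}.

\begin{theorem}[Hub-free concepts]\label{thm:cases}
Each of the following implies that $c$ is hub-free.
\begin{enumerate}
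\item[(i)] $c$ agrees almost everywhere with a function whose boundary is essentially countable.
\item[(ii)] $(\X,\rho,\nu)$ is upper doubling.
\item[(iii)] $\X$ is a subset of a $d$-dimensional normed space. In this case $\Lambda(\gamma)\le4\cdot3^d\gamma$.
\item[(iv)] $\limsup_{r\to0}\nu(B(x,2r))/\nu(B(x,r))<\infty$ for $\nu$-almost every $x$.
\item[(v)] Ties are random and $\X$ has sigma-finite Nagata dimension.
\end{enumerate}
\end{theorem}

Cases (i) and (ii) recover the consistency theorems for dominated adversaries of \citet{ds23} and \citet{ds24}.\footnote{Our standing assumptions on $c$ lose nothing in (i). A function with essentially countable boundary is locally constant off its boundary. After a change on a null set, which a dominated adversary almost surely never hits, it is Borel and takes countably many values.} To our knowledge, the online consistency in cases (iii)--(v) is new. Cases (iii) and (v) assume nothing about the measure or the concept, and (v) cannot be extended to any other complete space:

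\begin{corollary}[Universal online consistency]\label{cor:nagata}
Let $\X$ be complete and separable, and let ties be random. The mistake rate of nearest neighbor vanishes almost surely for every $\nu$, every concept and every $\nu$-dominated adversary if and only if $\X$ has sigma-finite Nagata dimension.
\end{corollary}

\subsection{Related works}
The closest work is \citet{ds24}. They reduce consistency to a bound on how often a rare subsequence of instances supplies the nearest neighbor, and they prove such a bound by packing arguments in upper doubling spaces. We keep their reduction, along with the mutually-labeling sets of \citet{ds23}. What is new is an influence bound that holds in every separable space (Proposition~\ref{prop:influence}), together with its converse. \citet{bsd} study the $k_n$-nearest neighbor rule with noisy labels under adaptive sampling, which we do not consider.

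Smoothed online learning was developed by \citet{rst} and \citet{hrs}, and \citet{bsr} study VC classes under general smoothness rates. Other learners are universally consistent for much broader classes of processes \citep{hanneke,blanchard}. The latter paper also shows that nearest neighbor can fail on $[0,1]$ for such processes, because of rare misleading points in its memory.

For i.i.d.\ data, the theory runs from \citet{cover} and \citet{stone} to general metric spaces \citep{cerou,ckp}. \citet{pestov} completed it by proving that sigma-finite Nagata dimension is necessary for universal consistency. His theorem supplies the ``only if'' half of Corollary~\ref{cor:nagata}. Our half shows that dominated adversaries rule out no further spaces. Example~\ref{ex:tree} is in the spirit of the counterexamples in this literature, which originate with Preiss.

Two steps of our proof have relatives elsewhere. The exchangeability argument in Lemma~\ref{lem:freeze} is the one behind stable lotteries in social choice \citep{cheng}. The split by degree in Lemma~\ref{lem:progress} resembles the graph container method of \citet{kw}. We take the word ``hub'' from \citet{hubs}.

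\section{Preliminaries}
Let $\mathcal F_t$ be the history through round $t$, together with the adversary's choice of $\mu_{t+1}$. A random set indexed by $t$ is \emph{predictable} if it is determined by $\mathcal F_{t-1}$. The functions $m_H$, $b_H$ and $k_H$ are jointly Borel in their arguments and the entries of $H$, so all random sets below are jointly measurable. We use the Azuma--Hoeffding inequality in this form: if $\xi_t\in[0,1]$ is adapted and $\E[\xi_t\mid\mathcal F_{t-1}]\le p$, then
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_{t\le T}\xi_t>(p+\eta)T\Big)\le e^{-2\eta^2T}.
\end{equation}

\subsection{Mutually-labeling sets}
A general concept may have no pure balls. However, it acquires them once a set of small mass is deleted from the space.

\begin{definition}[Mutually labeling within a set]
A set $U\subset V$ is \emph{mutually labeling in $V$} if $\rho(x,x')<\rho(x,z)$ whenever $x,x'\in U$, $z\in V$ and $c(z)\ne c(x)$. Let $\mathcal N(V)$ be the least number of such sets needed to cover $V$.
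\end{definition}

\begin{lemma}[Finite covers]\label{lem:lusin}
For every $\delta>0$ there is a Borel set $V$ with $\nu(V^c)<\delta$ and $\mathcal N(V)<\infty$.
\end{lemma}
\begin{proof}
Finite Borel measures on metric spaces are inner regular with respect to closed sets. So there are finitely many closed sets, lying in distinct classes, whose union $F$ has mass above $1-\delta$. Each $x\in F$ is at distance at least some $r_x>0$ from the points of $F$ with other labels. By the triangle inequality, $F\cap B(x,r_x/3)$ is mutually labeling in $F$. By separability, countably many of these sets cover $F$. Let $V$ be a finite union of them with mass above $1-\delta$.
\end{proof}

\subsection{Scattered sets}
Borel subsets of a $\theta$-scattered set are $\theta$-scattered. Each point of such a set has mass at most $\theta$, since $k_H(x,x)=1$. The function $\Lambda$ is non-decreasing, and the infimum defining it is attained, since a countable union of null sets is null.

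\begin{lemma}[Hubs act at small scales]\label{lem:local}
For all $r,\delta>0$ there is $\theta_0>0$ such that, whenever a set $A$ is $\theta_0$-scattered by a list $H$, we have $\nu\{x\in A:m_H(x)>r\}\le\delta$.
\end{lemma}
\begin{proof}
Cover all but mass $\delta/2$ of $\X$ by finitely many balls $B_1,\ldots,B_J$ of radius $r/2$. If $B_j$ contains some $x\in A$ with $m_H(x)>r$, then $k_H(x,\cdot)=1$ on $B_j$, and so $\nu(A\cap B_j)\le\theta_0$. Take $\theta_0=\delta/(2J)$.
\end{proof}

\paragraph{Proof sketch of Theorem~\ref{thm:main}(a)}
Take $V$ from Lemma~\ref{lem:lusin}. Few instances land outside $V$, and all but finitely many mistakes involve one of them. These instances are the hubs. The difficulty is that they arrive adaptively, and each new one can undo the learner's progress. We therefore replace them by a single \emph{deterministic} list, only a constant factor longer, which is at least as misleading on most of the space. Against a fixed list, progress is monotone. Few instances can each protect much new mass, and the unprotected points that would protect little are, up to a factor of two in mass, a scattered set. If $c$ is hub-free, that set is small, so the adversary seldom hits it.

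\section{Convergence for hub-free concepts}
Throughout this section, the adversary has smoothness rate $\epsilon$. The following bound holds for every concept.

\begin{theorem}[Mistake bound]\label{thm:bound}
Fix a Borel set $V$, integers $T,M\ge1$, and $\eta>0$. Let $u:=\epsilon(\nu(V^c))+\eta+1/T$. With probability at least $1-3e^{-2\eta^2T}$,
\[\frac{\mis_T}{T}\le\frac{\mathcal N(V)}{T}+u+\eta+\frac2M+\epsilon\Big(\frac2M+2\Lambda(4M^3u)\Big).\]
\end{theorem}

Let $H_t$ be the list of those instances among $x_1,\ldots,x_{t-1}$ that lie outside $V$. Let $w_t$ indicate that the nearest neighbor in round $t$ lies outside $V$ and has the wrong label, with $w_1=0$. The main work is to bound $\sum_tw_t$.

\begin{proposition}[Influence of rare instances]\label{prop:influence}
For all integers $T,M,n\ge1$ and all $\eta>0$, the event
\[\mathcal E:=\bigg\{|H_{T+1}|\le n\quad\text{and}\quad\frac1T\sum_{t\le T}w_t>\frac2M+\epsilon\Big(\frac2M+2\Lambda\Big(\frac{4M^3n}{T}\Big)\Big)+\eta\bigg\}\]
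has probability at most $2e^{-2\eta^2T}$.
\end{proposition}

Say that a list $H'$ \emph{beats} $H$ at $x$ if $\big(m_{H'}(x),-b_{H'}(x)\big)<\big(m_H(x),-b_H(x)\big)$ in lexicographic order. Let $I(H',H)$ be the set of such $x$. Appending points to a list never increases its pair in this order.

\begin{lemma}[Freezing a random list]\label{lem:freeze}
Let $H'$ be a random list that almost surely has at most $n$ entries, all outside a Borel set $Z$. There is a deterministic list $H$ of at most $Mn$ points outside $Z$ such that $\nu\big(I(H',H)\big)\le2/M$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $H^*$ be the concatenation of $M$ further independent copies of $H'$. Fix $x$. If $H'$ beats $H^*$ at $x$, then it beats each of the copies at $x$. At most one of the $M+1$ lists can beat all the others, so by symmetry this has probability at most $1/(M+1)$. Integrating over $x$ gives $\E\,\nu(I(H',H^*))\le1/(M+1)$. Hence some realization $H$ of $H^*$, with at most $Mn$ entries and none in $Z$, satisfies $\E\,\nu(I(H',H))\le1/M$. Now apply Markov's inequality.
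\end{proof}

The next lemma is deterministic. Given a list $H$, let
\[s_t(x):=\sum_{\tau<t}k_H(x,x_\tau)\]
be the protection that $x$ has accumulated before round $t$.

\begin{lemma}[Progress against a fixed list]\label{lem:progress}
Let $\theta>0$, and suppose that every set $2\theta$-scattered by $H$ has mass at most $\lambda$. There are sets $L_t$, depending only on $x_1,\ldots,x_{t-1}$, with $\nu(L_t)\le2\lambda$ and the following property. For any sequence of instances, at most $(M+1)/\theta$ rounds satisfy both $s_t(x_t)\le M$ and $x_t\notin L_t$.
\end{lemma}
\begin{proof}
Define
\[U_t:=\{x:s_t(x)\le M\},\qquad g_t(z):=\int_{U_t}k_H(x,z)\,d\nu(x),\qquad L_t:=\{z\in U_t:g_t(z)\le\theta\}.\]
For each $x$, the sequence $s_t(x)$ starts at zero and grows by the increments $k_H(x,x_t)\in[0,1]$. Therefore
\[\sum_tg_t(x_t)=\int\sum_t\ind\{s_t(x)\le M\}\,k_H(x,x_t)\,d\nu(x)\le M+1.\]
Each round with $x_t\in U_t\setminus L_t$ contributes more than $\theta$ to this sum, which bounds the number of such rounds.

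To bound $\nu(L_t)$, use Fubini's theorem and $L_t\subset U_t$:
\[\int_{L_t}\int_{L_t}k_H(x,z)\,d\nu(z)\,d\nu(x)\le\int_{L_t}g_t(z)\,d\nu(z)\le\theta\,\nu(L_t).\]
By Markov's inequality, the set of $x\in L_t$ whose inner integral is at most $2\theta$ has mass at least $\nu(L_t)/2$. This set is $2\theta$-scattered by $H$, so $\nu(L_t)\le2\lambda$.
\end{proof}

\begin{lemma}[Protected points are rarely misled]\label{lem:protected}
Fix a list $H$. On the event that $x_t\notin I(H_t,H)$ and $s_t(x_t)>M$, we have $\Pr(w_t=1\mid\mathcal F_{t-1},x_t)\le1/M$.
\end{lemma}
\begin{proof}
Write $m=m_H(x_t)$ and $b=b_H(x_t)$. Consider the entries of $H_t$ whose labels differ from $c(x_t)$. As $H_t$ does not beat $H$ at $x_t$, none of them is at distance less than $m$ from $x_t$, and at most $b$ of them are at distance $m$.

If some earlier instance is at distance less than $m$, it follows that $w_t=0$. Otherwise, $s_t(x_t)>M$ implies that ties are random and that more than $Mb$ earlier instances are at distance exactly $m$. The nearest neighbor is uniform among them, and at most $b$ of the choices give $w_t=1$.
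\end{proof}

\paragraph{Proof of Proposition~\ref{prop:influence}}
Assume that $\Pr(\mathcal E)>0$. Put $\theta:=2M^2/T$ and $\lambda:=\Lambda(2\theta Mn)=\Lambda(4M^3n/T)$. Let $Z$ be a Borel null set attaining the infimum that defines $\lambda$. By domination, the instances almost surely avoid $Z$.

Apply Lemma~\ref{lem:freeze} to the law of $H_{T+1}$ \emph{conditioned on $\mathcal E$}. It gives a deterministic list $H$ of at most $Mn$ points outside $Z$ such that, writing $I_t:=I(H_t,H)$,
\begin{equation}\label{eq:half}
\Pr(\mathcal E)\le2\Pr\big(\mathcal E\cap\{\nu(I_{T+1})\le2/M\}\big).
\end{equation}
The conditioning served only to choose $H$, and from here on we work under the original law. The sets $I_t$ are predictable and increase with $t$. By the choice of $Z$, every set that is $2\theta$-scattered by $H$ has mass at most $\lambda$. So Lemma~\ref{lem:progress} provides predictable sets $L_t$ of mass at most $2\lambda$. Define
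\[\xi_t:=w_t\cdot\ind\{\nu(I_t)\le2/M\}\cdot\ind\{x_t\in L_t\text{ or }s_t(x_t)>M\}.\]
When $\nu(I_t)\le2/M$, the conditional probability that $x_t\in I_t\cup L_t$ is at most $\epsilon(2/M+2\lambda)$. When $x_t\notin I_t\cup L_t$, we can have $\xi_t=1$ only if $s_t(x_t)>M$, and then Lemma~\ref{lem:protected} applies. Thus
\[\E[\xi_t\mid\mathcal F_{t-1}]\le p:=\epsilon(2/M+2\lambda)+1/M.\]
On the event on the right of \eqref{eq:half}, we have $\nu(I_t)\le2/M$ for all $t\le T$. The last indicator in $\xi_t$ vanishes in at most $(M+1)/\theta\le T/M$ rounds. So on that event,
\[\sum_{t\le T}\xi_t\ge\sum_{t\le T}w_t-\frac TM>(p+\eta)T.\]
By \eqref{eq:azuma}, this has probability at most $e^{-2\eta^2T}$. The claim follows from \eqref{eq:half}.\done

\paragraph{Proof of Theorem~\ref{thm:bound}}
Cover $V$ by $\mathcal N(V)$ sets that are mutually labeling in $V$. Suppose that $x_t$ shares one of these sets with an earlier instance. That instance is strictly closer to $x_t$ than every point of $V$ with the wrong label, so a mistake in round $t$ implies $w_t=1$. Every other instance either lies outside $V$ or is the first to visit one of the covering sets. Hence
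\[\mis_T\le\mathcal N(V)+|H_{T+1}|+\sum_{t\le T}w_t.\]
Let $n:=\lceil(\epsilon(\nu(V^c))+\eta)T\rceil\le uT$. By \eqref{eq:azuma}, $|H_{T+1}|>n$ has probability at most $e^{-2\eta^2T}$. Combine this with Proposition~\ref{prop:influence} and the monotonicity of $\epsilon$ and $\Lambda$.\done

\paragraph{Proof of Theorem~\ref{thm:main}(a)}
Given $\alpha>0$, choose $M$ so that $2/M+\epsilon(4/M)\le\alpha/2$. As $c$ is hub-free, there is $0<\eta\le\alpha/10$ with $\Lambda(12M^3\eta)\le1/M$. By Lemma~\ref{lem:lusin}, there is $V$ with $\epsilon(\nu(V^c))\le\eta$ and $\mathcal N(V)<\infty$. These choices depend on the adversary only through $\epsilon$.

For $T\ge T_0:=\max\{1,\mathcal N(V)\}/\eta$ we have $u\le3\eta$, and the bound of Theorem~\ref{thm:bound} is at most $5\eta+\alpha/2\le\alpha$. This proves the tail bound with $\kappa=2\eta^2$. Almost sure convergence follows from the Borel--Cantelli lemma, applied along a sequence $\alpha\downarrow0$.\done

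\section{Non-convergence in the presence of hubs}
A dominated adversary cannot plant a prescribed hub unless it is an atom. It can, however, plant a point that behaves almost identically. To express this, record the distance comparisons involving $h$ in the function
\[\psi_h(x,z):=\operatorname{sign}\big(\rho(x,z)-\rho(x,h)\big)\in\{-1,0,1\}.\]

\begin{lemma}[Stand-ins]\label{lem:standin}
There is a Borel null set $Z$ such that, for all $h\notin Z$ and $\zeta>0$, the following set has positive mass:
\[D(h,\zeta):=\big\{h':c(h')=c(h),\ \ \rho(h,h')<\zeta,\ \ \|\psi_h-\psi_{h'}\|_{L^1(\nu\otimes\nu)}<\zeta\big\}.\]
\end{lemma}
\begin{proof}
The space $L^1(\nu\otimes\nu)$ is separable, and $h\mapsto\|\psi_h-f\|_{L^1}$ is Borel for each $f$ by Fubini's theorem. So $h\mapsto(c(h),h,\psi_h)$ is a Borel map into the separable metric space $\Y\times\X\times L^1(\nu\otimes\nu)$, where $\Y$ is discrete. The image of $\nu$ gives full mass to its support. Let $Z$ be the preimage of the complement of that support.
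\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(b)}
\emph{Reduction to one class.} Since $\Lambda$ is monotone, there is $\alpha_0>0$ with $\Lambda(\gamma)>2\alpha_0$ for all $\gamma$. Take $Z$ from Lemma~\ref{lem:standin}, and take finitely many classes of total mass above $1-\alpha_0$. Any set of mass above $2\alpha_0$ meets one of these classes in mass at least some fixed $\alpha>0$. By the pigeonhole principle, a single label $y$ serves for arbitrarily small $\gamma$, and hence for all $\gamma$. Deleting the hubs with label $y$ does not change $k_H(x,\cdot)$ when $c(x)=y$. So for each $0<\gamma<\alpha$ we obtain
\begin{itemize}
\item[-] a list $H=(h_1,\ldots,h_n)$ of points outside $Z$, none with label $y$, and
\item[-] a set $A\subset c^{-1}(y)$ with $\nu(A)\ge\alpha$ that is $(\gamma/n)$-scattered by $H$.
\end{itemize}
The list is not empty, for otherwise $k_H\equiv1$ and $\nu(A)\le\gamma$. With arbitrary ties, fix any rule that avoids guessing $y$ whenever it can.

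\medskip\noindent\emph{One phase.} The adversary plays in phases. Suppose that the distributions for the first $T'$ rounds have been fixed, and let $\beta>0$. By dominated convergence, there is $r>0$ such that
\begin{equation}\label{eq:old}
\frac1\alpha\sum_{\tau\le T'}\E\,\nu\big(\bar B(x_\tau,2r)\setminus\{x_\tau\}\big)\le\beta.
\end{equation}
Let $q$ be a large integer, and take $H$, $n$ and $A$ as above for $\gamma=q^{-4}$. Put $\ell:=nq^3$ and $\zeta:=\min\{r,\alpha^2/(q\ell^2)\}$. For the next $\ell$ rounds, the adversary draws independently from
\[\mu:=\Big(1-\frac1q\Big)\,\nu(\,\cdot\mid A)+\frac1{nq}\sum_{i=1}^n\nu\big(\,\cdot\mid D(h_i,\zeta)\big).\]
Call a draw from the first component \emph{ordinary}, and a draw from the $i$th summand a \emph{stand-in} for $h_i$.

Consider a round $t$ that comes after the first $nq^2$ rounds of the phase. Condition on $x_t$ being ordinary, which has probability $1-1/q$. Write $m=m_H(x_t)$ and $b=b_H(x_t)\ge1$. Call an earlier stand-in from this phase \emph{relevant} if it stands in for one of the $b$ hubs at distance $m$ from $x_t$. We exclude three events. Here $o(1)$ refers to $q\to\infty$, uniformly in $t$.
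\begin{enumerate}
\item \emph{There are fewer than $b$ relevant stand-ins.} Given $x_t$, their number is binomial with mean at least $qb$. By Chebyshev's inequality, this event has probability at most $4/q$.
\item \emph{We have $\psi_{h'}(x_t,z)\ne\psi_{h_i}(x_t,z)$ for some ordinary draw $z$ and some stand-in $h'$ for a hub $h_i$, both from earlier in the phase.} Each pair of rounds contributes probability at most $\zeta/\alpha^2$, for a total of at most $1/q$.
\item \emph{Either $m>r$, or one of the first $T'$ instances is within distance $2r$ of $x_t$.} The first alternative has probability $o(1)$ by Lemma~\ref{lem:local}. Points of $A$ have mass at most $\gamma$, so by \eqref{eq:old} the second has probability at most $\beta+T'\gamma/\alpha=\beta+o(1)$.
\end{enumerate}
Suppose that none of these occurs. A relevant stand-in is within distance $m+\zeta\le2r$ of $x_t$, so the nearest neighbor comes from the current phase. The guess is therefore correct only if the nearest neighbor is ordinary.

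Let $S:=\sum_zk_H(x_t,z)$, summed over the earlier ordinary draws of the phase. We claim that, given all the draws, the guess is correct with probability at most $S$. If some ordinary $z$ has $\rho(x_t,z)<m$, then $S\ge1$ and the claim is trivial. Otherwise, we use the exclusion of the second event. An ordinary $z$ with $\rho(x_t,z)>m$ is strictly farther from $x_t$ than the relevant stand-ins, and one with $\rho(x_t,z)=m$ is tied with all of them. With arbitrary ties, our rule then guesses wrongly. With random ties, if $a$ ordinary draws are at distance $m$, then one of them is chosen with probability at most $a/b=S$. This proves the claim.

Because $A$ is scattered, $\E S\le\ell\cdot(\gamma/n)/\alpha=1/(\alpha q)$. So the guess in round $t$ is correct with probability at most $\beta+o(1)$. The rounds we have not considered number $T'+nq^2=o(\ell)$. Hence, for all large $q$, the expected fraction of correct guesses among the first $T'+\ell$ rounds is at most $2\beta$.

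\medskip\noindent\emph{All phases.} Construct phase $j$ with $\beta=2^{-j}$ and $q=q_j\ge j$. The fractions of correct guesses at the ends of the phases have summable expectations, so they tend to zero almost surely.

It remains to check domination. The distribution $\mu^{(j)}$ of phase $j$ satisfies, for a finite constant $C_j$ and all Borel sets $F$,
\[\mu^{(j)}(F)\le\nu(F)/\alpha+\min\{1/j,\ C_j\,\nu(F)\}.\]
Since $\sup_j\min\{1/j,C_j\delta\}\to0$ as $\delta\to0$, the adversary is $\nu$-dominated.\done

\medskip
This adversary need not be $\sigma$-smooth. For that narrower class, we claim only that being hub-free is sufficient.

\section{Spaces without hubs}
Call a finite set a \emph{packing} for $H$ if any two distinct points in it satisfy $\rho(x,x')\ge\max\{m_H(x),m_H(x')\}$. The usual deletion argument for Tur\'an's theorem turns bounds on packings into bounds on scattered sets.

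\begin{lemma}[Packing bound]\label{lem:turan}
If $A$ is $\theta$-scattered by $H$ and every packing in $A$ has at most $P$ points, then $\nu(A)\le4P\theta$.
\end{lemma}
\begin{proof}
We may assume that $\nu(A)>0$ and that $P\ge1$ is an integer. Draw $z_1,\ldots,z_{2P}$ independently from $\nu(\,\cdot\mid A)$. Delete $z_i$ if $\rho(z_i,z_j)<m_H(z_i)$ for some $j\ne i$. The survivors are distinct and form a packing, so at least $P$ points are deleted. But the expected number of deletions is at most $4P^2\theta/\nu(A)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:cases}}
Fix $\delta>0$, and let $A$ be $(\gamma/n)$-scattered by a list $H$ of at most $n$ points. In each case we show that $\nu(A)\le3\delta+K\gamma$ for all small $\gamma$, where neither $K$ nor the threshold for $\gamma$ depends on $A$, $H$ or $n$. This suffices. When $m_H(x)<\infty$, the \emph{hub of $x$} is the first entry of $H$ that attains $m_H(x)$.

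\medskip\noindent\emph{Case (i).} Let $c'$ have essentially countable boundary and agree with $c$ off a Borel null set $Z$. We may take $H$ and $A$ to avoid $Z$. Almost every point $z$ either is an atom or has a ball $B(z,r_z)$ on which $c'$ is constant. So all but mass $\delta$ is covered by a finite number $K$ of sets $U$, each of which is a singleton or a ball $B(z,r_z/3)$. If $x\in A\cap U$, then $U\subset B(x,m_H(x))$ by the triangle inequality, and so $\nu(A\cap U)\le\gamma$. Thus $\nu(A)\le\delta+K\gamma$.

\medskip\noindent\emph{Case (ii).} We count by scales, as do \citet{ds24}. Choose a ball of radius $R\ge1$ and mass at least $1-\delta$, and an integer $i\ge1$ with $C2^{-id}\le\delta$. Let $r_1:=n^{-1/d}$ and $r_0:=2^{-i}r_1$. Remove from $A$ the points outside the ball and the points with $m_H(x)<r_0$. This costs mass at most $\delta+nCr_0^d\le2\delta$.

Consider a packing in the remainder. Its points with $m_H(x)\ge r_1$ are $r_1$-separated, so by the doubling property there are at most $(4R/r_1)^d=(4R)^dn$ of them. Its points with a given hub $h$ and with $m_H(x)\in[r,2r)$ are $r$-separated in $B(h,2r)$, so there are at most $4^d$ of them. There are $i$ such scales between $r_0$ and $r_1$. Apply Lemma~\ref{lem:turan} with $P=\big((4R)^d+i4^d\big)n$.

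\medskip\noindent\emph{Case (iii).} This is the cone argument of \citet{stone}. Suppose that two points of a packing have the same hub $h$. Write them as $h+av$ and $h+a'v'$, with unit vectors $v,v'$ and $a\ge a'>0$. Then
\[a\le\|av-a'v'\|\le(a-a')+a'\|v-v'\|,\]
so $\|v-v'\|\ge1$. By comparing volumes, a $1$-separated set of unit vectors has at most $3^d$ members. A packing that contains a point with $m_H(x)=\infty$ is a singleton. So Lemma~\ref{lem:turan} applies with $P=3^dn$, and $\nu(A)\le4\cdot3^d\gamma$.

\medskip\noindent\emph{Case (iv).} There are $D,r_0>0$ such that, outside a set of mass at most $\delta$, we have $\nu(B(x,2r))\le D\,\nu(B(x,r))$ for all $r\le r_0$. Remove that set from $A$. Next remove the points with $m_H(x)>r_0/2$, which for small $\gamma$ costs at most $\delta$ by Lemma~\ref{lem:local}. Finally, for each hub $h$, remove the points $x$ with $\nu\big(\bar B(h,\rho(x,h))\big)\le\delta/n$. These form a nested union of balls of mass at most $\delta/n$, so this step costs at most $\delta$ in total.

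A remaining point $x$, with hub $h$ and $m=m_H(x)$, satisfies
\[\delta/n<\nu\big(\bar B(h,m)\big)\le\nu\big(B(x,4m)\big)\le D^3\,\nu\big(B(x,m/2)\big).\]
The balls $B(x,m_H(x)/2)$ around the points of a packing are disjoint. Apply Lemma~\ref{lem:turan} with $P=D^3n/\delta$.

\medskip\noindent\emph{Case (v).} Cover all but mass $\delta$ by finitely many closed sets of finite Nagata dimension in $\X$, and let $r>0$ be smaller than all their scales. For small $\gamma$, Lemma~\ref{lem:local} lets us remove from $A$ the points with $m_H(x)>r$, at a cost of at most $\delta$. Let $A'$ be the part of the remainder that lies in one of the covering sets, and let $N$ be the multiplicity bound of that set. It is enough to show that $\nu(A')\le N\gamma$, so assume that $\nu(A')>0$.

Since ties are random, $k_H(x,\cdot)\ge1/b_H(x)$ on the closed ball $B_x:=\bar B(x,m_H(x))$. Hence $\nu(A'\cap B_x)\le b_H(x)\gamma/n$ for all $x\in A'$. Fix $\zeta>0$ and draw $z_1,\ldots,z_J$ independently from $\nu(\,\cdot\mid A')$. Apply Hoeffding's inequality conditionally on each $z_j$, and take a union bound. As $b_H(z_j)\ge1$, for large $J$ there is an outcome in which every ball $B_{z_j}$ contains at most
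\[J\,b_H(z_j)\Big(\frac{\gamma}{n\,\nu(A')}+\zeta\Big)\]
of the $J$ draws. Choose a subfamily of these balls that covers all the draws and has multiplicity at most $N$. The ball $B_{z_j}$ contains at least $b_H(z_j)$ entries of $H$, so the numbers $b_H(z_j)$ sum to at most $Nn$ over the subfamily. Therefore $1\le N\gamma/\nu(A')+Nn\zeta$. Let $\zeta\to0$.\done

\paragraph{Proof of Corollary~\ref{cor:nagata}}
Sufficiency follows from Theorems~\ref{thm:main}(a) and~\ref{thm:cases}(v). For necessity, we use the following theorem of \citet[Section 1, the equivalence of (3) and (4$'$)]{pestov}. If a complete separable metric space does not have sigma-finite Nagata dimension, then it carries a Borel probability measure $\nu$ and a binary concept for which $R_n\not\to0$. Here $R_n$ is the error probability of the 1-nearest neighbor rule trained on $n$ i.i.d.\ draws from $\nu$ and tested on a fresh one.

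Realize the random tie-breaking by i.i.d.\ priorities, and let $n\le T$. By symmetry, with probability $(n/T)R_T$ the nearest of $T$ training points has the wrong label and is among the first $n$. It is then also the nearest of the first $n$, so $R_n\ge(n/T)R_T$. Thus the dominated adversary $\mu_t\equiv\nu$ gives
\[\frac{\E\,\mis_{T+1}}{T+1}\ge\frac1{T+1}\sum_{n\le T}R_n\ge\frac{R_T}2.\]
By bounded convergence, the mistake rate cannot vanish almost surely.\done

\section{Rates of convergence in normed spaces}
Any bound on $\Lambda$ makes Theorem~\ref{thm:bound} explicit. In normed spaces we get a rate for every measure and concept, including those whose boundary has positive mass. We do not claim that its exponent is optimal.

\begin{corollary}[Rate against $\sigma$-smooth adversaries]
Let $\X$ be a subset of a $d$-dimensional normed space, and let the adversary be $\sigma$-smooth. Fix $T\ge1$, $p\in(0,1)$ and a Borel set $V$. For an absolute constant $C$, with probability at least $1-p$,
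\[\frac{\mis_T}{T}\le\frac{\mathcal N(V)}{T}+\frac{C\,3^{d/4}}{\sigma}\bigg(\frac{\nu(V^c)}{\sigma}+\sqrt{\frac{\log(3/p)}{T}}\bigg)^{1/4}.\]
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:bound}, take $\eta=\sqrt{\log(3/p)/(2T)}$, so that $u\le\nu(V^c)/\sigma+3\eta$. Let $v:=3^du$. As $\sigma\le1$, the claim is trivial if $v\ge1$. Otherwise take $M=\lceil v^{-1/4}\rceil\le2v^{-1/4}$. Then $2/M\le2v^{1/4}$ and $u+\eta\le2v^{1/4}$, while Theorem~\ref{thm:cases}(iii) gives $2\Lambda(4M^3u)\le32M^3v\le256v^{1/4}$.
\end{proof}

\appendix
\section{On the tree example}\label{app:tree}
We verify Example~\ref{ex:tree}. There are $(k+1)!$ nodes at depth $k$. An end is at distance $4^{-k}$ from its ancestor at depth $k$, and two ends whose last common ancestor has depth $k$ are at distance $2\cdot4^{-k}$.

\paragraph{The concept is not hub-free}
Let $H$ list the $n=(k+1)!$ nodes at depth $k$, and let $A$ be the set of ends. Each $x\in A$ has $m_H(x)=4^{-k}$. The ends in $\bar B(x,4^{-k})$ are those below the ancestor of $x$ at depth $k+1$, and they have mass $1/(2(k+2)!)$. So under either convention, $A$ is $(\gamma/n)$-scattered with $\gamma=1/(2k+4)$. Nodes are atoms, so they avoid every null set. Hence $\Lambda(\gamma)\ge1/2$ for all $\gamma$, and Theorem~\ref{thm:main}(b) applies.

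\paragraph{The density theorem holds}
At a node there is nothing to prove, as nodes are isolated atoms. Consider a small open or closed ball around an end $x$. Its ends are those below the ancestor of $x$ at some depth $j\ge2$, and they have mass $1/(2(j+1)!)$. Its radius is at most $2\cdot4^{-(j-1)}<4^{-(j-2)}$. So its nodes lie in the subtree rooted at the ancestor of $x$ at depth $j-1$, and they have mass at most
\[\frac1{j!}\sum_{i\ge j-1}2^{-i-2}=\frac{2^{-j}}{j!}.\]
Nodes therefore carry at most a fraction $2(j+1)2^{-j}$ of the mass of the ball, which vanishes as the ball shrinks. Martingale convergence on the ends now shows that every Borel set has density one at almost all of its points, along both open and closed balls.

\paragraph{Independent draws are learned}
Fix any concept, and let $x$ be a density point of its own class. With random ties, the nearest neighbor of $x$ among $n$ i.i.d.\ draws has a $\nu$-density $z\mapsto f_n(\rho(x,z))$, where $f_n$ is non-increasing and
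\[f_n(r)\le n\big(1-\nu(B(x,r))\big)^{n-1}\to0\qquad\text{for each }r>0.\]
Decomposing this density into its level sets writes the law of the nearest neighbor as a mixture of the measures $\nu(\,\cdot\mid B)$, over balls $B$ centered at $x$. The balls not contained in $B(x,r)$ have total weight at most $f_n(r)$. Letting $n\to\infty$ and then $r\to0$, we see that the error probability at $x$ tends to zero. Dominated convergence over $x$ finishes the verification.

\end{document}
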